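# Fully Dynamic Maximization of Modular plus Diversity Functions with the Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to select $k$ useful and non-redundant items is to maximize their total quality plus the sum of their pairwise distances. Greedy algorithms achieve half of the optimum, and this is the best possible factor under the planted clique conjecture. We study the problem when items are inserted and deleted. For every fixed $\varepsilon>0$ and an arbitrary metric, we give a data structure with polylogarithmic amortized update time that returns a $(1/2-\varepsilon)$-approximate solution in expectation. Its update time does not depend on $k$, on a dimension, or on the spread of the distances. Its query time is nearly linear in $k$. Any constant factor above $1/2$ needs polynomial time per operation. With a second algorithm, we answer a question of Borodin, Jain, Lee and Ye, who maintained a factor of $1/3$ by swapping items and asked for a better one. We show that a factor of $1/2$ can be maintained with at most three swaps per change.

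## 1 Introduction

Search result diversification, recommendation, and feature selection all ask for a small set of items that are individually good and different from each other. In *max-sum diversification*, each item has a non-negative quality and the items lie in a metric space. The goal is to choose $k$ items that maximize the sum of their qualities and pairwise distances (Gollapudi and Sharma, 2009). The static problem is well understood: a factor of $1/2$ is achievable, and a better constant would refute the planted clique conjecture (Hassin et al., 1997; Borodin et al., 2017).

In these applications the data changes. Documents expire, products are added, and qualities are re-estimated. A dynamic algorithm then has two costs: the time it spends on a change, and the number of selected items it replaces.

Borodin et al. (2017) studied the second cost. They retained a factor of $1/3$ with one swap after a quality or a distance changes, although a large drop in a quality needs more swaps. They asked whether a better factor can be maintained with a limited number of swaps. For the first cost, a factor close to $1/2$ with fast updates is known in metrics of bounded doubling dimension (Pellizzoni et al., 2023). That assumption excludes high-dimensional embeddings and the information-theoretic distances used in feature selection. To the best of our knowledge, no such result was known for general metrics. In this paper, we obtain the optimal factor for each of the two costs.

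Our starting point is the analysis of distributed diversity maximization by Ghadiri and Schmidt (2019). They certify that every item rejected by a machine has a small total distance to the items selected there. By averaging and the triangle inequality, rejected optimal items can then be replaced by selected ones. Such a certificate is attractive for dynamic data, because rejected items do not have to be examined again. However, the replacement reroutes a distance along three legs, and solving the remaining instance loses another factor of two.

We remove both losses by making the certificate two-sided. We arrange the tests in a sequence, so that rejected items are close to a random sample and all items that continue are far from it. The first fact bounds an optimal distance along only two legs. The second fact lets us move distances to the sample into the weights of the continuing items, subtract a constant, and still have non-negative weights. What remains is a smaller instance of the same problem, and the factor of two is paid only once.

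### Our Contributions

- We give a fully dynamic $(1/2-\varepsilon)$-approximation for max-sum diversification in general metrics. For $n$ updates fixed in advance, the amortized update time is $(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$, and a query takes $k$ times as long. The guarantee also holds for adaptively chosen updates, at the cost of a factor logarithmic in the size of the metric space.
- We give a deterministic polynomial-time rule that maintains a $1/2$-approximation. It makes at most two swaps per insertion or deletion, and at most three per change of a quality or a distance. This answers the question of Borodin et al. (2017).
- We observe that a factor of $1/2+\varepsilon$ needs $\Omega(\varepsilon n/k^2)$ distance evaluations per operation, without any complexity assumption.

Section 2 discusses earlier work. Section 3 defines the model and the algorithms, and Section 4 states the guarantees. The remaining proofs are in the appendices.

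## 2 Related Work

### Diversity Maximization

Hassin et al. (1997) obtained a factor of $1/2$ for the sum of distances by repeatedly choosing the farthest remaining pair. Birnbaum and Goldman (2009) proved the same factor for adding one point at a time. Gollapudi and Sharma (2009) showed that modular qualities can be absorbed into the metric, and Borodin et al. (2017) handled monotone submodular qualities. Zadicario and Milo (2026) recently gave faster and private static algorithms. For small subproblems we use a discretized continuous greedy algorithm. This method is due to Calinescu et al. (2011) and was studied for diversity functions by Ghadiri et al. (2021).

### Composable Core-sets and Nice Algorithms

Composable core-sets for diversity were introduced by Indyk et al. (2014). They give a factor of about $1/12$ for arbitrary partitions of the data (Aghamolaei et al., 2015) and $1/4$ for random partitions (Zadeh et al., 2017).

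Mirrokni and Zadimoghaddam (2015) call an algorithm *nice* if every rejected item has a small marginal gain and can be removed without affecting the output. Ghadiri and Schmidt (2019) proved that greedy is nice for a submodular plus diversity function, by shifting weight between distance terms. Together with a matching argument of Aghamolaei et al., this gave a factor of $1/31$ in distributed and streaming settings. They do not consider deletions. We use their certify-and-replace scheme, with a different certificate and none of their theorems as a black box. Our subtraction of a constant from the weights is in the spirit of the local-ratio method (Bar-Yehuda and Even, 1985).

### Dynamic Algorithms

The closest result is that of Pellizzoni et al. (2023), whose update time is exponential in the doubling dimension and logarithmic in the spread. In general metrics, Borassi et al. (2019) obtain a constant factor below $1/2$ in the sliding window model, where only the oldest item can be deleted. They also use little memory, whereas we store all current items.

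For monotone submodular functions, a fully dynamic factor of $1/2-\varepsilon$ is known (Lattanzi et al., 2020; Monemizadeh, 2020; Banihashem et al., 2023). These algorithms rely on diminishing marginal gains, which a sum of distances does not have. Removing a fraction of the points by sampling, and rebuilding the resulting levels lazily, are known techniques in clustering (Mettu and Plaxton, 2004; Bhattacharya et al., 2023).

## 3 Problem Formulation

Let $U$ be a set of $N$ points with qualities $w_0\ge0$ and a metric $d_0$. Distinct points may be at distance zero. For a function $\phi$ on points, we write $\phi(S)=\sum_{x\in S}\phi(x)$. Fix $k\ge2$ and let
$$f(S)=w_0(S)+\sum_{\{x,y\}\subseteq S}d_0(x,y).$$

A set $P\subseteq U$ starts empty and undergoes at most $n$ insertions and deletions. When $|P|\ge k$, a *query* asks for a $k$-subset of $P$. We compare it with $\mathrm{OPT}$, the maximum of $f$ over these subsets. A change of quality is a deletion followed by the insertion of a copy of the point. We assume unit-cost arithmetic and unit-cost access to the distance between any two points seen so far, including deleted ones.

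Following Gollapudi and Sharma (2009), let $d(x,x)=0$ and
$$d(x,y)=d_0(x,y)+\frac{w_0(x)+w_0(y)}{k-1}\qquad(x\ne y).$$
Then $d$ is a metric, and $f$ agrees on $k$-sets with $D(S)=\sum_{\{x,y\}\subseteq S}d(x,y)$. We work with $d$ and $D$ from now on.

For $0<\varepsilon<1/2$, define
$$J=\lceil30/\varepsilon\rceil,\qquad \eta=1/J,\qquad \kappa=1-13\eta,\qquad \gamma=\lceil\eta^2k\rceil,$$
$$L=\lfloor J\ln n\rfloor+1,\qquad Q=(L+1)(1+J^2L^2)^J.$$
Let $q$ be the least multiple of $J$ such that $2Ne^{-2\eta^2q}\le\eta^2/(n^2Q)$.

### Sketches and Small Instances

The average distance to a set can collapse when one outlier is deleted. We therefore use a trimmed average.

**Definition 1.** To *sketch* a non-empty set $X$, draw $x_1,\dots,x_q$ independently and uniformly from $X$. For $y\in U$, let $r(y)$ be $1/q$ times the sum of the $(1-6\eta)q$ smallest values among $d(y,x_1),\dots,d(y,x_q)$. The sketch $r$ is *accurate* if
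$$r(y)\le\frac1{|B|}\sum_{x\in B}d(y,x)$$
for every $y\in U$ and every $B\subseteq U$ with $|B|\le|X|$ and $|X\setminus B|\le5\eta|X|$.

**Lemma 1.** Every sketch satisfies $r(x)+r(y)\ge(1-12\eta)d(x,y)$ for all $x,y\in U$. A sketch is accurate with probability at least $1-\eta^2/(n^2Q)$.

We also need a fast static algorithm that reports an upper bound together with its solution.

**Lemma 2.** Let $Z\subseteq U$, let $w\ge0$ be weights on $Z$, and let $0\le m\le|Z|$. There is an algorithm that runs in time $O(|Z|(J^3+J^2q))$ and draws at most $J$ sketches. It computes a number $v$, and then samples an $m$-set $S\subseteq Z$ with fresh randomness, such that the following hold.

- (a) $v\ge w(Y)+\kappa D(Y)$ for every $Y\subseteq Z$ with $|Y|\le m$.
- (b) If its sketches are accurate, then $2\,\mathbb E[w(S)+D(S)]\ge(1-3\eta)v$.

Both lemmas are proved in Appendix A.

### The Data Structure

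We maintain a rooted tree. A node $\nu$ has a set $Z_\nu\subseteq P$, a *budget* $m_\nu$, a *weight function* $w_\nu$, and a *rank* $j_\nu$. It represents the problem of maximizing $w_\nu(S)+D(S)$ over the $m_\nu$-subsets of $Z_\nu$. The root has set $P$, budget $k$, zero weights, and rank $0$.

The *chain* of $\nu$ consists of $\nu$ and its ancestors of the same rank. All nodes of a chain have the same budget and weight function.

**Algorithm 1: Build$(\nu)$.** Write $m,w,j$ for $m_\nu,w_\nu,j_\nu$.

1. Discard all descendants of $\nu$. Set $n_\nu=|Z_\nu|$ and reset the counter of $\nu$ to zero.
2. If $m=0$ or $n_\nu<k/\eta$, make $\nu$ a leaf and stop.
3. Draw a sketch $r_\nu$ of $Z_\nu$. Define the *score* $s_\nu(y)=w(y)+(m-1)r_\nu(y)$.
4. Reject the $\lceil2\eta n_\nu\rceil$ points of lowest score. Let $\theta_\nu$ be the highest rejected score, and let $R_\nu$ be the set of remaining points.
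5. Create a *plain child* with set $R_\nu$ and the same $m,w,j$.
6. If $j<J$, create a *shifted child* for every node $p$ in the chain of $\nu$ and every positive multiple $a\le m$ of $\gamma$. It has label $(p,a)$, set $R_\nu$, budget $m-a$, rank $j+1$, and weight function
$$w'(y)=w(y)+a\,r_p(y)-\sigma,\qquad\text{where }\sigma=\frac{a\theta_p}{m-1}.$$
If $a=m$, use $w'=0$ and $\sigma=0$ instead. The *credit* of this child is $a\theta_p+(m-a)\sigma$.
7. Build every child.

A shifted child corresponds to the decision to take $a$ random points from $R_p$.

**Algorithm 2: Update$(\nu,x)$.** This is called at the root for each insertion or deletion of a point $x$.

1. Apply the change to $Z_\nu$ and increase the counter of $\nu$ by one.
2. If the counter is at least $\eta n_\nu$, run Build$(\nu)$ and stop. Also stop if $\nu$ is a leaf.
3. If $x$ is inserted and $s_\nu(x)\ge\theta_\nu$, or if $x$ is deleted and $x\in R_\nu$, apply the change to $R_\nu$ and call Update on every child.

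**Algorithm 3: Query.**

1. At each leaf $\nu$, compute the number $v_\nu$ of Lemma 2 for $(Z_\nu,w_\nu,m_\nu)$. If $m_\nu=0$, simply set $v_\nu=0$.
2. Choose the leaf that maximizes $v_\nu$ plus the credits on its path from the root. Call this maximum $V$.
3. Sample the set $S$ of Lemma 2 at that leaf. If the budget is zero, let $S=\varnothing$.
4. Walk up to the root. On leaving a shifted child with label $(p,a)$, add a uniformly random $a$-subset of $R_p\setminus S$ to $S$.
5. Return $S$.

### A Rule with Few Swaps

Our second algorithm recomputes the greedy matching of Hassin et al. (1997) with consistent tiebreaking. A *swap* replaces one selected point by another.

**Algorithm 4: Rematch.** This is run after each change.

1. Scan the pairs of $P$ in decreasing order of $d$, breaking ties by a fixed order on pairs. Take a pair if it is disjoint from those already taken.
2. Let $S$ consist of the endpoints of the first $\lfloor k/2\rfloor$ pairs taken.
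3. If $k$ is odd, add one more point of $P$, from the previous solution if possible.

## 4 Theoretical Results

The next lemma is our two-sided version of niceness. Part (a) bounds the rejected points from above and the remaining points from below. Part (c) says that the sketched distances are attained by points that are still present.

**Lemma 3.** After each update, $w_\nu\ge0$ on $Z_\nu$ for every node $\nu$. Every internal node has $\theta_\nu\ge0$ and satisfies the following.

- (a) $s_\nu\le\theta_\nu$ on $Z_\nu\setminus R_\nu$, and $s_\nu\ge\theta_\nu$ on $R_\nu$.
- (b) $2k\le|R_\nu|\le(1-\eta)n_\nu$.
- (c) If $r_\nu$ is accurate, $B\subseteq R_\nu$, and $|R_\nu\setminus B|\le k$, then $r_\nu(y)\le\frac1{|B|}\sum_{x\in B}d(y,x)$ for all $y\in U$.

Our main result is the following.

**Theorem 1.** Algorithms 1–3 have amortized update time $\tau=(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}\log N$ and query time $O(k\tau)$. With probability at least $1-1/n$, at every time when $|P|\ge k$, a query returns a $k$-set $S\subseteq P$ with
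$$\mathbb E[f(S)]\ge(1/2-\varepsilon)\,\mathrm{OPT}.$$
The expectation is over the randomness of that query. The updates may depend on all earlier outputs and random choices, provided that $U$, $w_0$ and $d_0$ are fixed in advance.

If the updates are fixed in advance, we can take $U$ to be the set of inserted points, so $N\le n$.

The approximation factor comes from two key lemmas. They compare the value $V$ of Algorithm 3 with the optimum and with the output. A third lemma bounds the running time. Lemmas 3–6 are proved in Appendix B.

**Lemma 4.** If all sketches in the tree are accurate, then $V\ge(1-53\eta)\mathrm{OPT}$.

**Lemma 5.** If all sketches in the tree and in step 1 of the query are accurate, then $2\,\mathbb E[D(S)]\ge(1-3\eta)V$. The expectation is over steps 3 and 4.

**Lemma 6.** The tree has at most $Q$ nodes. The amortized update time is $O(Q^2J^2q\log n)$, and a query takes time $O(kQJ^4q\log n)$.

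**Proof of Theorem 1.** The time bounds follow from Lemma 6, since $Q=(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ and $q=O(J^2\log(NnQJ))$.

An update rebuilds disjoint subtrees, so it draws at most $Q$ sketches. Each sketch uses fresh randomness, and accuracy concerns all points of $U$. Hence Lemma 1 applies conditionally on any history. By a union bound, all sketches drawn during the updates are accurate with probability at least $1-1/n$.

Consider a query on a tree whose sketches are accurate. The query draws at most $JQ$ more sketches, and these are all accurate with probability at least $1-\eta$. Lemmas 4 and 5 give
$$\mathbb E[f(S)]\ge\tfrac12(1-\eta)(1-3\eta)(1-53\eta)\mathrm{OPT}\ge(\tfrac12-29\eta)\mathrm{OPT}.$$
Finally, $29\eta\le\varepsilon$. $\square$

For the number of swaps we allow more general changes. A *perturbation at $x$* changes the quality of $x$ and any distances from $x$, subject to $d_0$ remaining a metric on $P$. This includes all changes considered by Borodin et al. (2017), with no limit on their size.

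**Theorem 2.** While $|P|\ge k$, Algorithm 4 maintains a $k$-set with $f(S)\ge\mathrm{OPT}/2$. It makes at most two swaps per insertion or deletion, and at most three swaps per perturbation.

The factor in Theorem 2 is optimal for polynomial-time rules under the planted clique conjecture. The factor in Theorem 1 is optimal unconditionally, by a standard hiding argument (compare Indyk, 1999).

**Theorem 3.** Suppose an algorithm always processes $n$ insertions and one query with at most $T$ distance evaluations. If it achieves a factor of $1/2+\varepsilon$ in expectation on every input, then $T\ge\varepsilon n^2/k^2-1$.

Theorems 2 and 3 are proved in Appendix C.

## 5 Conclusion

We showed that max-sum diversification in a general metric keeps its static approximation factor when the data changes. A factor of $1/2-\varepsilon$ is possible with polylogarithmic update time, and a factor of $1/2$ is possible with a constant number of swaps.

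These guarantees come from different algorithms, and we do not know whether one algorithm can have both. The exponent of our update time grows with $1/\varepsilon$, and we have not evaluated the data structure in practice. Our results also assume modular qualities. For a monotone submodular quality, a fair coin flip between our output and that of a dynamic submodular algorithm gives $1/4-\varepsilon$ for updates fixed in advance. The best factor in that case remains open.

## Appendix A

**Proof of Lemma 1.** At least $(1-12\eta)q$ indices $i$ are kept in both $r(x)$ and $r(y)$. Each of them contributes $d(x,x_i)+d(y,x_i)\ge d(x,y)$. This proves the first statement.

Fix $y$. Let $G_B(t)$ be the fraction of the points of a set $B$ at distance more than $t$ from $y$, and let $\widehat G(t)$ be this fraction in the sample. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that
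$$\Pr\Big[\sup_t|\widehat G(t)-G_X(t)|>\eta\Big]\le2e^{-2\eta^2q}.$$
By the choice of $q$, with probability at least $1-\eta^2/(n^2Q)$ this deviation occurs for no $y\in U$. Assume so.

If $|B|\le|X|$ and $|X\setminus B|\le5\eta|X|$, then
$$G_B(t)\ge\max\{0,G_X(t)-5\eta\}\ge\max\{0,\widehat G(t)-6\eta\}.$$
Integrate over $t\ge0$. The left side gives the average distance from $y$ to $B$. The right side is $1/q$ times the number of kept distances that exceed $t$, so it gives $r(y)$. $\square$

**Proof of Lemma 2.** Suppose first that $m\le4J^3$. Borodin et al. (2017, Theorem 1) give a greedy algorithm that finds an $m$-set $S$ with at least half of the maximum value of $w+D$. For non-negative modular $w$, it runs in time $O(|Z|m)$. Return this set and $v=2(w(S)+D(S))$. Both claims hold because $w+D$ is monotone.

Now let $m>4J^3$. For $t=1,\dots,J$, define
$$\phi_t=w+\eta(m-1)\sum_{s<t}r_s.$$
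Let $B_t$ consist of the $m$ points of $Z$ with the largest $\phi_t$, and let $r_t$ be a sketch of $B_t$. Set $v=2\eta\sum_t\phi_t(B_t)$.

For $|Y|\le m$, summing Lemma 1 over the pairs of $Y$ gives $(m-1)r_s(Y)\ge(1-12\eta)D(Y)$. Since $\phi_t\ge0$,
$$\phi_t(B_t)\ge\phi_t(Y)\ge w(Y)+\eta(t-1)(1-12\eta)D(Y).$$
Therefore $v\ge2w(Y)+(1-\eta)(1-12\eta)D(Y)$, which proves (a).

Let $z_x=\eta\,|\{t:x\in B_t\}|$. Then $0\le z_x\le1$ and $\sum_xz_x=m$. If the sketches are accurate, then $\sum_{x\in B_s}d(x,y)\ge m\,r_s(y)$ for all $y$. Hence
$$\sum_xz_xw(x)+\sum_{\{x,y\}}z_xz_y\,d(x,y)\ \ge\ \eta\sum_tw(B_t)+\eta^2\sum_{s<t}m\,r_s(B_t)\ \ge\ \frac v2.$$

Choose each $x$ independently with probability $(1-\eta)z_x$. If more than $m$ points are chosen, discard them all. Then add arbitrary points to obtain an $m$-set $S$.

Fix one or two points. The number of other chosen points has mean at most $(1-\eta)m$ and variance at most $m$. By Chebyshev's inequality, it exceeds $m-2$ with probability at most
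$$\frac m{(\eta m-1)^2}\le\frac4{\eta^2m}\le\eta.$$
Thus $\Pr[x\in S]\ge(1-\eta)^2z_x$ and $\Pr[x,y\in S]\ge(1-\eta)^3z_xz_y$. This proves (b). The time bound follows by using linear-time selection. $\square$

## Appendix B

**Proof of Lemma 3.** Part (a) holds when $\nu$ is built, and Update preserves it. The score $s_\nu$ depends only on sketches and thresholds at $\nu$ and its ancestors. None of these changes while the current version of $\nu$ exists.

We prove non-negativity of the weights by induction from the root. Only a shifted child of $\nu$ with label $(p,a)$ and $a\le m-1$ needs an argument. Each of its points $y$ lies in $R_\nu\subseteq R_p$. Using $w(y)\ge0$, we get
$$w(y)+a\,r_p(y)\ge\frac a{m-1}\,s_p(y)\ge\frac{a\theta_p}{m-1}=\sigma.$$
So $w'(y)\ge0$. Scores and thresholds are then non-negative as well.

Let $X$ be the set $Z_\nu$ at the time when the internal node $\nu$ was built. We have $\eta n_\nu\ge k\ge2$, so between $2\eta n_\nu$ and $3\eta n_\nu$ points were rejected then. Fewer than $\eta n_\nu$ updates have reached $\nu$ since. Therefore
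$$|R_\nu|\le(1-\eta)n_\nu\qquad\text{and}\qquad|X\setminus R_\nu|\le4\eta n_\nu.$$
In particular, $|R_\nu|\ge(1-4\eta)k/\eta\ge2k$, which proves (b).

A set $B$ as in (c) satisfies $|B|\le|X|$ and $|X\setminus B|\le4\eta n_\nu+k\le5\eta|X|$. So (c) follows from Definition 1. $\square$

Before proving Lemma 4, we need rough bounds to control rounding errors. Let $O$ be an optimal solution, and define
$$\lambda=\frac{2\,\mathrm{OPT}}{k(k-1)},\qquad\rho(y)=\frac1k\sum_{o\in O}d(y,o),\qquad\Lambda(y)=\rho(y)+\lambda.$$
Then $\Lambda(O)=(2k-1)\lambda\le2k\lambda$ and $k^2\lambda\le4\,\mathrm{OPT}$.

**Claim 1.** Suppose all sketches in the tree are accurate. Then every internal node $p$ satisfies $r_p(y)\le\Lambda(y)$ for all $y\in U$, and $\theta_p+r_p(O)\le4k\lambda$.

**Proof.** Let $x\in P\setminus O$. Replacing any $o'\in O$ by $x$ does not improve $O$, so
$$\sum_{o\in O\setminus\{o'\}}d(x,o)\le\sum_{o\in O}d(o',o).$$
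Summing over $o'$ gives $\rho(x)\le\lambda$. The triangle inequality then gives $d(y,x)\le\rho(y)+\rho(x)\le\Lambda(y)$ for all $y$. By Lemma 3(c) with $B=R_p\setminus O$, we obtain $r_p(y)\le\Lambda(y)$. In particular, $r_p(O)\le2k\lambda$.

Now take $x\in R_p\setminus O$, which exists by Lemma 3(b). Every sketch in the tree has value at most $2\lambda$ at $x$. The weight $w_p(x)$ is a combination of these values with non-negative coefficients that sum to $k-m_p$, minus non-negative constants. Hence $\theta_p\le s_p(x)\le2(k-1)\lambda$. $\square$

**Proof of Lemma 4.** Call the root and the shifted children *heads*. Write $F_w(Y)=w(Y)+\kappa D(Y)$. We construct a path from the root to a leaf in stages.

A stage starts at a head $\nu$ with budget $m$ and weight function $w$, where $Y=O\cap Z_\nu$ has at most $m$ points. At the root, $Y=O$ and $F_w(Y)=\kappa\,\mathrm{OPT}$. Follow plain children $\nu=\nu_1,\nu_2,\dots$ until one of the following first occurs.

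1. We reach an internal node $\nu_e$ such that $H=Y\setminus R_{\nu_e}$ has at least $\eta k$ points.
2. We reach a leaf $\nu_{e+1}$, where $e\ge0$. Then $H=Y\setminus Z_{\nu_{e+1}}$ has fewer than $\eta k$ points.

Let $h=|H|$ and $Y'=Y\setminus H$. Each $x\in H$ lies in $Z_p\setminus R_p$ for exactly one node $p=p(x)$ among $\nu_1,\dots,\nu_e$. We say that $p(x)$ rejects $x$. In both cases, fewer than $\eta k$ points of $H$ are rejected strictly before $\nu_e$.

Consider a pair $\{x,y\}\subseteq Y$ that meets $H$. Name its points so that $x\in H$, and $y$ is either in $Y'$ or rejected no earlier than $x$. By Lemma 1,
$$\kappa\,d(x,y)\le r_{p(x)}(x)+r_{p(x)}(y).$$
We add these inequalities and sort the terms on the right into three groups.

- A point $x\in H$ is evaluated by its own sketch $r_{p(x)}$ at most $m-1$ times. Together with $w(x)$, these terms sum to at most $s_{p(x)}(x)\le\theta_{p(x)}$.
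- The terms that evaluate points of $Y'$ sum to $\sum_{x\in H}r_{p(x)}(Y')$.
- Every other term is $r_{p(x)}(y)$ with $x,y\in H$ and $x$ rejected strictly before $y$. For each $y$ there are fewer than $\eta k$ such points $x$. By Claim 1, these terms sum to at most $\eta k\Lambda(H)$.

If $e\ge1$, choose $p\in\{\nu_1,\dots,\nu_e\}$ to maximize $\theta_p+r_p(Y')$. We have shown that
$$F_w(Y)\le F_w(Y')+h\big(\theta_p+r_p(Y')\big)+\eta k\Lambda(H).\tag{1}$$

*Case 1.* Let $a=\gamma\lfloor h/\gamma\rfloor$. Since $h\ge\lceil\eta k\rceil\ge\gamma$, we have $1\le a\le h\le m$. Also, $h-a\le\gamma-1<\eta^2k\le\eta h$.

This stage and every earlier stage each remove at least $\eta k$ points of $O$, so the rank of $\nu$ is less than $J$. Hence $\nu_e$ has a shifted child with label $(p,a)$. Its set meets $O$ in $Y'$, and $|Y'|\le m-h\le m-a$. We start the next stage there.

Let $w'$ be the weight function of this child and let $c$ be its credit. Then
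$$F_w(Y')+a\big(\theta_p+r_p(Y')\big)=F_{w'}(Y')+a\theta_p+|Y'|\sigma\le F_{w'}(Y')+c.$$
This also holds when $a=m$, because $Y'$ is then empty. By (1) and Claim 1,
$$F_w(Y)\le F_{w'}(Y')+c+4\eta hk\lambda+\eta k\Lambda(H).\tag{2}$$

*Case 2.* The path ends at the leaf, whose number $v$ satisfies $v\ge F_w(Y')$ by Lemma 2(a). If $e=0$, then $H$ is empty and $Y=Y'$. Otherwise we use (1), Claim 1, and $h<\eta k$. Either way,
$$F_w(Y)\le v+4\eta k^2\lambda+\eta k\Lambda(H).\tag{3}$$

The sets $H$ of different stages are disjoint subsets of $O$. Their sizes sum to at most $k$, and their values under $\Lambda$ sum to at most $2k\lambda$. The number $v$ and the credits on our path sum to at most $V$. Combining (2) and (3) over all stages gives
$$\kappa\,\mathrm{OPT}\le V+10\eta k^2\lambda\le V+40\eta\,\mathrm{OPT}.$$
Since $\kappa=1-13\eta$, the lemma follows. $\square$

We now turn to the output. This is where the lower bound in Lemma 3(a) is needed.

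**Proof of Lemma 5.** For a head $\nu$ on the chosen path, let $S_\nu$ be the set held when the walk arrives at $\nu$. Let $V_\nu$ be the number $v$ of the leaf plus the credits strictly below $\nu$ on the path. We show by induction from the bottom that $S_\nu$ is an $m_\nu$-subset of $Z_\nu$ and
$$2\,\mathbb E[w_\nu(S_\nu)+D(S_\nu)]\ge(1-3\eta)V_\nu.\tag{4}$$
For the last head, this is Lemma 2(b). For the root, it is the statement of the lemma.

Let $\nu$ be a head with budget $m$ and weight function $w$. Let the next head have label $(p,a)$, budget $b=m-a$, weight function $w'$, and credit $c$. Condition on its set $Y$, which is a $b$-subset of $R_p$. Then $S_\nu=A\cup Y$, where $A$ is a uniformly random $a$-subset of $R_p\setminus Y$. Such subsets exist by Lemma 3(b), and $S_\nu\subseteq R_p\subseteq Z_\nu$.

By Lemma 3(c) with $B=R_p\setminus Y$, the expected total distance from $y\in Y$ to $A$ is at least $a\,r_p(y)$. Given that $x\in A$, the rest of $A$ is uniform in $R_p\setminus(Y\cup\{x\})$. This set omits $b+1\le k$ points of $R_p$. So the expected total distance from $x$ to the rest of $A$ is at least $(a-1)r_p(x)$. Using $w\ge0$, we obtain
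$$2\,\mathbb E[w(S_\nu)+D(S_\nu)\mid Y]\ \ge\ \mathbb E\Big[\sum_{x\in A}\big(w(x)+(a-1)r_p(x)\big)\,\Big|\,Y\Big]+2\sum_{y\in Y}\big(w(y)+a\,r_p(y)\big)+2D(Y).$$

If $a=m$, then $Y$ is empty and the first sum is $s_p(A)\ge a\theta_p=c$.

If $a<m$, then each $x\in A$ satisfies
$$w(x)+(a-1)r_p(x)\ge\frac{a-1}{m-1}\,s_p(x)\ge\frac{a-1}{m-1}\,\theta_p.$$
So the first sum is at least $(a-1)\sigma$. The second term equals $2w'(Y)+2b\sigma$. Moreover,
$$(a-1)\sigma+2b\sigma=(m-1)\sigma+b\sigma=a\theta_p+b\sigma=c.$$

In both cases, the right side is at least $c+2(w'(Y)+D(Y))$. Taking the expectation over $Y$ and applying the induction hypothesis proves (4). $\square$

**Proof of Lemma 6.** Each child of $\nu$ was last built from the set $R_\nu$ at some moment since $\nu$ was last built. By Lemma 3(b), its size was then at most $(1-\eta)n_\nu$. Thus an internal node at depth $i$ satisfies $1\le n_\nu\le e^{-\eta i}n$, and every node has depth at most $L$.

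A node is determined by its depth and by the at most $J$ shifted steps on its path. Such a step has at most $L$ possible positions, $L$ choices of $p$, and $k/\gamma\le J^2$ choices of $a$. Hence there are at most $Q$ nodes.

We store the sets in balanced search trees that support sampling. A score involves at most $J+1$ sketches, so handling one point at one node takes time $O(Jq\log n)$. Suppose the counter of $\nu$ triggers a rebuild after $u\ge\max\{1,\eta n_\nu\}$ updates. Then $|Z_\nu|\le n_\nu+u\le(J+1)u$, so the whole subtree is rebuilt in time $O(uQJ^2q\log n)$. We charge this equally to those $u$ updates. Each update reaches at most $Q$ nodes and is charged at most once at each of them. This gives the update time.

A leaf with a positive budget has at most $2kJ$ points. It also has at least $k$ points, by Lemma 3(b) or because it is the root. Hence Lemma 2 applies. Including the evaluation of the weights, it takes time $O(kJ^4q)$ at each leaf. Step 4 of the query takes time $O(kJ\log n)$. $\square$

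## Appendix C

**Proof of Theorem 2.** Let $j=\lfloor k/2\rfloor$. The approximation factor is due to Hassin et al. (1997), and we include the short argument.

Let $\ell_i$ be the length of the $i$th pair taken. Exactly $k-2i$ points of $S$ lie outside the first $i$ pairs. Each of them has total distance at least $\ell_i$ to the two endpoints of pair $i$. Therefore
$$D(S)\ge\sum_{i=1}^j(k-2i+1)\ell_i.$$
Now start with an optimal set. In step $i$, remove two of its points, including any remaining endpoints of pair $i$. Before this step the set avoids the first $i-1$ pairs, so all its distances are at most $\ell_i$. The step removes $2(k-2i)+1$ distances, and none is left after step $j$. Hence
$$\mathrm{OPT}\le\sum_{i=1}^j\big(2(k-2i)+1\big)\ell_i\le2D(S).$$

To count swaps, we use an alternating-path argument familiar from the analysis of online matching (Karp et al., 1990). Let $x\in P$. Run the scan simultaneously on $P$ and on $P\setminus\{x\}$, and let $F$ and $F'$ be the current sets of unmatched points.

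We claim that one of $F,F'$ is always the other plus one point. Initially, $F=F'\cup\{x\}$. A pair taken in both runs, or in neither, preserves the claim. A pair taken in only one run consists of the extra point and a common point. That common point then becomes the extra point of the other run. This proves the claim.

Let $M$ and $M'$ be the sets of endpoints of the first $j$ pairs in the two runs. Both runs take at least $j$ pairs if $|P|>k$. Consider the moment when the first run takes its $j$th pair. There are three possibilities.

- If $F=F'\cup\{x\}$, then $M'=M$.
- If $F=F'\cup\{u\}$ with $u\ne x$, then $x\in M$ and $M'=(M\setminus\{x\})\cup\{u\}$.
- If $F'=F\cup\{u\}$, then $x,u\in M$. The second run has matched exactly $M\setminus\{x,u\}$, and $M'$ adds one pair to this set.

Thus $|M\setminus M'|=|M'\setminus M|\le2$, and $M\ne M'$ implies $x\in M$. For even $k$, this proves the bound for insertions and deletions.

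Next consider a perturbation at $x$. If $|P|=k$, the solution does not change, so assume $|P|>k$. Let $M$ and $\widetilde M$ be the endpoint sets before and after the perturbation. The set $M'$ is the same for both, because no pair of $P\setminus\{x\}$ changes. If $M$ or $\widetilde M$ equals $M'$, then $|\widetilde M\setminus M|\le2$. Otherwise both contain $x$, and
$$\widetilde M\setminus M\subseteq\big(\widetilde M\setminus(M'\cup\{x\})\big)\cup(M'\setminus M).$$
The right side has at most $1+2=3$ points.

Finally, let $k$ be odd. If the additional point comes from the previous solution, it causes no further swap. If there is no such point, then the new endpoint set contains every surviving point of the previous solution. There are at least $k-1$ of these, so at most one swap occurs. $\square$

**Proof of Theorem 3.** Insert $n$ points of quality zero. Choose a uniformly random $k$-subset, let the distances inside it be $2$, and let all other distances between distinct points be $1$. This is a metric with $\mathrm{OPT}=2\binom k2$. A fixed pair has length $2$ with probability
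$$\beta=\frac{k(k-1)}{n(n-1)}\le\frac{k^2}{n^2}.$$

Fix the random bits of the algorithm and run it on the metric in which all distances are $1$. It evaluates at most $T$ pairs and returns a set $S_0$. On the random metric, the run differs only if one of these pairs has length $2$. This has probability at most $T\beta$. Also, $\mathbb E[D(S_0)]=\frac{1+\beta}2\,\mathrm{OPT}$.

Averaging over the random bits, the expected approximation factor is at most $\frac12+(T+1)\beta$. Hence $\varepsilon\le(T+1)k^2/n^2$. $\square$
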